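\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Alg}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{The Optimal Rationality Ratio of Convergent Learning Algorithms\\
under Imperfect Monitoring and Liminf Payoffs Is $\sqrt{N}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{rationality ratio} of a learning algorithm, introduced by Bajaj, Das, Vorobeychik and Gupta, is the largest factor by which one agent can raise its value by abandoning the algorithm. Payoffs are positive, and the value is the liminf of the expected average payoff. We study $N$ agents under imperfect monitoring, where each agent sees all actions but only its own payoffs. For algorithms whose expected empirical play converges in self-play, we determine the optimal ratio over all finite games. Its infimum is $\sqrt N$, and so $\sqrt2$ for two agents. More precisely, ratios $c_1,\dots,c_N$ for the individual agents can be approached if and only if $\sum_i c_i^{-2}\le 1$. The lower bound comes from a random family of games in which every agent profits from imitating an agent with a dominant action. The matching algorithm is a random dictatorship with random vetoes. It also shows that an earlier impossibility theorem, which excludes every finite ratio, is false without a restriction on the algorithms. Finally, we show that the lower bound needs convergence: algorithms that oscillate in self-play achieve ratio $(1+o(1))\ln N/\ln\ln N$.
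\end{abstract}

\section{Introduction}
Learning algorithms for repeated games are usually judged in \emph{self-play}, and the property most often sought is that play converges. Such a guarantee is of little use if a self-interested agent would rather run something else. \citet{BT} therefore asked that the algorithms themselves be in equilibrium. They showed that this is possible for two agents who observe each other's payoffs. It can fail under \emph{imperfect monitoring}, where an agent observes the actions of the others but not their payoffs.

\citet{BDVG} made the requirement quantitative. They call an algorithm \emph{$c$-rational} if no unilateral deviation, in any game, multiplies the deviator's value by more than $c$. Under perfect monitoring and a minimax condition, they propose $1$-rational variants of fictitious play and regret matching. Under imperfect monitoring, their Theorem~4.6 states that no algorithm is $c$-rational for any $c$. The proof, however, supposes that self-play converges to the equilibrium of the stage game. It does not cover algorithms that converge to anything else. How small can their ratio be?

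We answer this question for every number $N\ge2$ of agents. Call an algorithm \emph{convergent} if its expected empirical distribution of play has a limit in self-play. We prove that no convergent algorithm is $c$-rational for $c<\sqrt N$, and that for every $c>\sqrt N$ some convergent algorithm is. If agent $i$ is allowed its own ratio $c_i$, the exact condition for approaching these ratios is
\[
\frac1{c_1^2}+\dots+\frac1{c_N^2}\le1 .
\]

The squares come from a trade-off between two requirements. Suppose that agent $i$ gains at most a factor $\alpha_i$ by feeding the algorithm false payoffs, and that self-play gives it at least a fraction $1/\beta_i$ of its minimax value. Convergent algorithms can approach these guarantees if and only if $\sum_i1/(\alpha_i\beta_i)\le1$. We also show that convergence is costly: without it, the ratio can be reduced to $(1+o(1))\ln N/\ln\ln N$.

We use the value of \citet{BDVG}, the liminf of expected average payoffs. Our upper bounds against arbitrary deviations rely on this choice, because the punishers rotate through guesses of the deviator's payoffs. We do not claim those bounds for limsup or discounted values. The $\sqrt N$ lower bound and the trade-off between $\alpha_i$ and $\beta_i$ are the same for liminf and limsup.

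The closest earlier results concern exact equilibrium. In repeated games where agents know only their own payoffs, \citet{Koren}, \citet{Shalev} and \citet{HL} describe equilibria through revelation of types, incentive compatibility and individual rationality. Koren showed that equilibria may fail to exist. We use the same decomposition and find how far its constraints must be relaxed. \citet{Schipper} shows that uncoupled rules converging to stage equilibria invite an agent to imitate a different payoff function, which is also the deviation in our lower bound. \citet{SM} prove an impossibility result for completely uncoupled welfare-maximizing rules, and \citet{KN} and \citet{BSV} study incentives against no-regret learners. Our lower bound assumes nothing about regret or about where play converges. In mechanism design, $\alpha_i$ is known as the incentive ratio \citep{CDZ,ALV}, and \citet{MS} study trade-offs for an additive measure of manipulability. Our algorithms borrow random dictatorship \citep{Gibbard}, the explore-then-punish template \citep{BT}, and the use of rapidly growing blocks to meet several long-run objectives in turn \citep[see][]{Velner}.

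Section~\ref{sec:model} sets up the model. Section~\ref{sec:lower} gives the lower bounds and Section~\ref{sec:alg} the algorithms. Section~\ref{sec:num} tabulates the guarantees, and Section~\ref{sec:conc} lists what remains open. All proofs appear in the Appendix.

\section{Model and Definitions}\label{sec:model}
Fix $N\ge2$, and write $[n]=\{1,\dots,n\}$.

\begin{definition}[Stage Game]
A stage game consists of finite action sets $A_1,\dots,A_N$ and payoff functions $R=(R_1,\dots,R_N)$, where $R_i:A\to(0,\infty)$ and $A=\prod_iA_i$.
\end{definition}

For a function $w$ on $A$ and a distribution $\mu\in\Delta(A)$, we write $w(\mu)$ for the expectation of $w$. The \emph{minimax value} and the \emph{pure maximin value} of $w$ for agent $i$ are
\[
\bar V_i(w)=\min_{y\in\prod_{j\ne i}\Delta(A_j)}\ \max_{a_i}\,w(a_i,y),
\qquad
\underline V_i(w)=\max_{a_i}\min_{a_{-i}}w(a_i,a_{-i}).
\]
We have $\underline V_i\le\bar V_i$. A Nash equilibrium gives every agent at least its minimax value, because each agent best responds to independent strategies of the others.

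The game is played at times $t=1,2,\dots$. Each agent knows the action sets and its own index, but initially knows no payoffs. After time $t$, agent $i$ observes the profile $a^t$ and its payoff $R_i(a^t)$. An \emph{algorithm} $\Alg$ specifies, for all action sets and each agent $i$, a map from the observation histories of $i$ to $\Delta(A_i)$. If agent $i$ uses $\Alg'$ and the others use $\Alg$, the \emph{value} of agent $i$ is
\[
U_i(R;\Alg',\Alg)=\liminf_{T\to\infty}\E\Big[\frac1T\sum_{t=1}^TR_i(a^t)\Big].
\]
The self-play value is $U_i(R;\Alg)=U_i(R;\Alg,\Alg)$.

\begin{definition}[Rationality Ratio; \citealp{BDVG}]
The rationality ratio of $\Alg$ for agent $i$ is
\[
c_i(\Alg)=\sup_{R,\Alg'}\frac{U_i(R;\Alg',\Alg)}{U_i(R;\Alg)},
\]
where $R$ ranges over the $N$-agent stage games of all sizes. The algorithm is \emph{$c$-rational} if $c_i(\Alg)\le c$ for all $i$.
\end{definition}

The deviation $\Alg'$ may be tailored to the game.

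\begin{definition}[Convergent Algorithm]
An algorithm is \emph{convergent} if, in self-play on every game $R$, the distributions $a\mapsto\frac1T\sum_{t\le T}\Pr[a^t=a]$ have a limit $\mu_R\in\Delta(A)$.
\end{definition}

This holds, for example, if the mixed actions or the empirical joint frequencies converge almost surely, even to a random limit. Nothing is required after a deviation.

One kind of deviation will be central. For $Q:A\to(0,\infty)$, let $\Alg[Q]$ be the algorithm that runs $\Alg$ but gives it $Q(a^t)$ in place of the true payoff. We say that an agent using $\Alg[Q]$ \emph{imitates} $Q$. The other agents never see $R_i$, so the actions then have the same law as in self-play on $(Q,R_{-i})$. For convergent $\Alg$ this gives
\begin{equation}\label{eq:imitate}
U_i(R;\Alg[Q],\Alg)=R_i\big(\mu_{(Q,R_{-i})}\big).
\end{equation}

\begin{definition}[Imitation and Security Ratios]
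The imitation ratio and the security ratio of $\Alg$ for agent $i$ are
\[
\alpha_i(\Alg)=\sup_{R,Q}\frac{U_i(R;\Alg[Q],\Alg)}{U_i(R;\Alg)},
\qquad
\beta_i(\Alg)=\sup_R\frac{\bar V_i(R_i)}{U_i(R;\Alg)}.
\]
\end{definition}

\section{Irrationality of Convergent Self-Play Algorithms}\label{sec:lower}
Our main lower bound needs only the weaker benchmark $\underline V_i$. We use the convention $1/\infty=0$.

\begin{theorem}\label{thm:lower}
Let $\Alg$ be convergent and let $\alpha_i,\beta_i\in[1,\infty]$. Suppose that for every game $R$, agent $i$ and positive function $Q$,
\begin{equation}\label{eq:hyp}
U_i(R;\Alg[Q],\Alg)\le\alpha_i\,U_i(R;\Alg)
\qquad\text{and}\qquad
\underline V_i(R_i)\le\beta_i\,U_i(R;\Alg).
\end{equation}
Then $\sum_i1/(\alpha_i\beta_i)\le1$. In particular, $\sum_ic_i(\Alg)^{-2}\le1$, and no convergent algorithm is $c$-rational for $c<\sqrt N$.
\end{theorem}

The proof rests on the following construction. The agents want pairwise disjoint sets of profiles. Yet each agent has an action that almost always lands in its own set, however the others respond. This remains true when the others see that action and pool their knowledge.

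\begin{lemma}\label{lem:sets}
For every integer $k\ge2$ there are action sets with $|A_i|\le k^{3(N-1)}$, a random profile $a^*\in A$, and random sets $W_1,\dots,W_N\subseteq A$ such that:
\begin{enumerate}
\item the sets $W_1,\dots,W_N$ are always pairwise disjoint;
\item for every agent $i$ and every $a_{-i}\in A_{-i}$,
\[
\Pr\big[(a_i^*,a_{-i})\in W_i\ \big|\ a_i^*,\,(W_j)_{j\ne i}\big]\ge1-\frac{2(N-1)}k .
\]
\end{enumerate}
\end{lemma}

To see how the lemma is used, let $R_i$ be close to the indicator of $W_i$. Agent $i$ imitates an agent who only wants to play $a_i^*$. The algorithm must let such an agent play $a_i^*$ about a fraction $1/\beta_i$ of the time or more, and nearly all of those rounds fall in $W_i$. On average, honest play must therefore be worth at least about $1/(\alpha_i\beta_i)$. Since the sets are disjoint, these amounts sum to at most $1$.

The proof gives two refinements. First, for $k>2(N-1)$, games with at most $k^{3(N-1)}$ actions per agent already force $c^2\ge N(1-2(N-1)/k)$. Second, convergence and \eqref{eq:hyp} need only hold for Lebesgue-almost every $R$, so the bound is not caused by degenerate games.

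Without convergence we have a much weaker bound, which is a quantitative form of the argument of \citet{Koren}.

\begin{proposition}\label{prop:chicken}
For $N=2$, no algorithm, convergent or not, is $c$-rational for $c<\sqrt{38}/2-2\approx1.082$.
\end{proposition}

\section{Rational Learning Algorithms}\label{sec:alg}
We give two algorithms, which share one structure. The agents learn their own payoffs, announce them through their actions, and then follow a rule that turns the announcements into play. For a compact set $K\subseteq\Delta(A)$, write $w(K)=\min_{\mu\in K}w(\mu)$.

\begin{definition}[Rule]\label{def:rule}
A \emph{rule} assigns to every stage game $\theta=(\theta_1,\dots,\theta_N)$ a nonempty compact convex set $K(\theta)\subseteq\Delta(A)$. For $\alpha,\beta\in[1,\infty)^N$, it is an \emph{$(\alpha,\beta)$-rule} if, for all $\theta$, $i$ and $\theta_i'$,
\[
\theta_i\big(K(\theta_i',\theta_{-i})\big)\le\alpha_i\,\theta_i\big(K(\theta)\big)
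\qquad\text{and}\qquad
\bar V_i(\theta_i)\le\beta_i\,\theta_i\big(K(\theta)\big).
\]
\end{definition}

Fix a rule $K$ and a parameter $\gamma\in(0,1)$. Let $u$ be the uniform distribution on $A$, and put
\[
K_\gamma(\theta)=(1-\gamma)K(\theta)+\gamma u,\qquad
n=\lceil|A|/\gamma^2\rceil,\qquad
\Theta=\{1/n,2/n,\dots,1\}^A,\qquad
L=\lceil\log_2|\Theta|\rceil .
\]
Let $T_0=|A|+L$ and $T_e=(e+1)T_{e-1}$. \emph{Epoch} $e\ge1$ consists of the times in $(T_{e-1},T_e]$. Each epoch has a \emph{guess} $w_e\in\Theta$, and the guesses cycle through the finite set $\Theta$. This calendar does not depend on play. The algorithm $\Alg_{K,\gamma}$ has the following phases.

\medskip\noindent\textbf{Exploration Sub-Phase:} The agents play every profile once, in a fixed order. Agent $i$ thereby learns $R_i$. It computes $M_i=\max_aR_i(a)$ and the rounded function $\theta_i=\lceil nR_i/M_i\rceil/n\in\Theta$.

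\medskip\noindent\textbf{Reporting Sub-Phase:} During the next $L$ rounds, agent $i$ announces $\theta_i$ through a fixed surjection $A_i^L\to\Theta$. Every action sequence is thus a valid report. An agent with only one action is assigned the constant report $1$.

\medskip\noindent\textbf{Exploitation Sub-Phase:} Let $\theta$ be the profile of reports. In epoch $e$, the agents select by a fixed convention a distribution $\mu\in K_\gamma(\theta)$ that \emph{minimizes} $w_e(\mu)$. In the $s$th round of the epoch they play the profile $a$ that maximizes $s\mu(a)$ minus the number of earlier plays of $a$ in this epoch. Ties are broken in a fixed order.

\medskip\noindent\textbf{Punishment Phase:} This phase begins once an agent departs from its prescribed action in the exploration or exploitation sub-phase, and it never ends. Let $i$ be the first agent to depart, with ties broken by index. In every remaining round of each epoch $e$, the other agents draw their actions independently from a fixed profile of mixed strategies attaining $\bar V_i(w_e)$. Actions left unspecified are arbitrary.

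\medskip
The punishers need not know the deviator's payoffs. Their guess is right in infinitely many epochs, and each epoch is much longer than all the earlier ones together.

\begin{lemma}\label{lem:implement}
Let $K$ be an $(\alpha,\beta)$-rule, let $\epsilon>0$, and let $(1+\gamma)/(1-\gamma)\le1+\epsilon$. Then $\Alg=\Alg_{K,\gamma}$ satisfies, for every $i$,
\begin{equation}\label{eq:guarantee}
\alpha_i(\Alg)\le(1+\epsilon)\alpha_i,\qquad
\beta_i(\Alg)\le(1+\epsilon)\beta_i,\qquad
c_i(\Alg)\le(1+\epsilon)\max\{\alpha_i,\beta_i\}.
\end{equation}
If every $K(\theta)$ is a single point, then $\Alg$ is convergent.
\end{lemma}

\subsection{Random Dictatorship with Random Vetoes}\label{sec:veto}
Take positive weights $s_1,\dots,s_N$ with sum $1$, and numbers $q_1,\dots,q_N\in[0,1]$. Draw a \emph{dictator} $d$ with $\Pr[d=i]=s_i$. Independently, give each agent $j$ a \emph{veto} with probability $q_j$, independently across agents, and let $S$ be the set of agents with a veto. For $J\subseteq[N]$, define
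\[
F_J(\theta)=\{\mu\in\Delta(A):\theta_j(\mu)\ge\bar V_j(\theta_j)\text{ for all }j\in J\}.
\]
This polytope is nonempty because it contains the Nash equilibria of $\theta$. Let $\sigma_{d,S}(\theta)$ be the lexicographically first maximizer of $\theta_d$ on $F_{S\setminus\{d\}}(\theta)$. In words, the dictator picks its favorite distribution among those that give each other veto holder its minimax value. The rule is the single point
\begin{equation}\label{eq:veto}
K(\theta)=\big\{\E_{d,S}\,[\sigma_{d,S}(\theta)]\big\}.
\end{equation}
The agents compute this average, so they need no shared randomness. A larger $q_i$ protects agent $i$ more often, but it also gives that agent more occasions to profit from a false report. The two effects balance exactly as Theorem~\ref{thm:lower} requires.

\begin{theorem}\label{thm:upper}
Let $\alpha,\beta\in[1,\infty)^N$ satisfy $\sum_i1/(\alpha_i\beta_i)\le1$. For suitable $s$ and $q$, equation~\eqref{eq:veto} defines an $(\alpha,\beta)$-rule. Hence, for every $\epsilon>0$, some convergent algorithm satisfies \eqref{eq:guarantee}.
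\end{theorem}

Taking $\alpha_i=\beta_i=c_i$ and combining with Theorem~\ref{thm:lower} gives the characterization.

\begin{corollary}\label{cor:main}
For $c_1,\dots,c_N\in[1,\infty)$, the following are equivalent:
\begin{enumerate}
\item for every $\epsilon>0$, some convergent algorithm has $c_i(\Alg)\le(1+\epsilon)c_i$ for all $i$;
\item $\sum_ic_i^{-2}\le1$.
\end{enumerate}
In particular, the infimum of the numbers $c$ for which a convergent $c$-rational algorithm exists is $\sqrt N$.
\end{corollary}

For two agents we obtain a $1.42$-rational algorithm on the class of all games. Theorem~4.6 of \citet{BDVG} must therefore be read as a statement about the algorithms treated in its proof, namely those that converge to stage-game equilibria.

\subsection{Oscillating Self-Play}
Our second rule takes sets as values. For $m\ge1$, let
\[
D_m(\theta)=\{\mu\in\Delta(A):\theta_j(\mu)\ge\bar V_j(\theta_j)/m\text{ for all }j\}.
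\]
Let $D_0(\theta)$ contain only the random dictatorship, which picks an agent $j$ uniformly and plays the first profile maximizing $\theta_j$. For an integer $r\ge2$, define the Minkowski combination
\begin{equation}\label{eq:osc}
K(\theta)=\sum_{m=0}^r\rho_mD_m(\theta),\qquad
\rho_0=\frac1{r+1},\qquad
\rho_m=\frac r{r+1}\cdot\frac{r^m}{r+r^2+\dots+r^r}\quad(1\le m\le r).
\end{equation}
For $m\ge2$, a false report earns no more from $D_m$ than the truth earns from $D_{m-1}$ and $D_m$ together. This leaves $D_1$, whose weight is so small that the random dictatorship compensates for it.

\begin{theorem}\label{thm:osc}
If $N\le r^{r-1}$, then \eqref{eq:osc} is an $(\alpha,\beta)$-rule with $\alpha_i=\beta_i=r+1$ for all $i$. Hence an $(r+1+\epsilon)$-rational algorithm exists for every $\epsilon>0$. In particular, when convergence is not required, ratio $(1+o(1))\ln N/\ln\ln N$ is achievable as $N\to\infty$.
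\end{theorem}

\section{Numerical Values}\label{sec:num}
Table~\ref{tab} evaluates the bounds; it involves no simulation. The symmetric optimum in Corollary~\ref{cor:main} is approached with $s_i=1/N$ and $q_i=1/(\sqrt N+1)$. The oscillating algorithm already beats every convergent algorithm at $N=26$, where $r=4$ and $5<\sqrt{26}$.

\begin{table}[ht]
\centering
\caption{Rationality ratios under imperfect monitoring, up to an arbitrarily small $\epsilon$.}\label{tab}
\smallskip
\begin{tabular}{rccc}
\toprule
$N$ & Veto probability & Convergent optimum & Bound of Theorem~\ref{thm:osc}\\
\midrule
$2$ & $\sqrt2-1$ & $\sqrt2$ & $3$\\
$9$ & $1/4$ & $3$ & $4$\\
$64$ & $1/9$ & $8$ & $5$\\
$625$ & $1/26$ & $25$ & $6$\\
$10^9$ & $\approx3.2\times10^{-5}$ & $\approx31{,}623$ & $11$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}
Under imperfect monitoring and liminf values, convergent algorithms can approach exactly those rationality ratios that satisfy $\sum_ic_i^{-2}\le1$. We have not determined the optimum when convergence is dropped. For two agents it lies between $1.08$ and $\sqrt2$, and we do not know whether it stays bounded as $N$ grows. Our lower bound uses exponentially many actions in $N$, and the optimum for a fixed number of actions remains open. Our guarantees are also asymptotic in time, and the algorithms are not designed to be fast.

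\section{Impact Statement}
This work is theoretical. It gives a benchmark for how well a prescribed learning algorithm can resist a self-interested user whose payoffs are private.

\appendix

\section{Proof of Lemma~\ref{lem:sets}}
\begin{proof}
We first build a contest between two agents, and then hold one contest for every pair.

\emph{One contest.} Let $X=[k]$ and $Y=[k^3]$. Draw $y^*\in Y$ uniformly. Given $y^*$, draw independent sets $P_x$, $x\in X$, each uniform among the $k$-element subsets of $Y$ that contain $y^*$. Draw $x^*\in X$ uniformly and independently of all this. The winning sets of the row agent and the column agent are
\[
Z^{\rm row}=\{(x,y):y\notin P_{x'}\text{ for every }x'\ne x\},
\qquad
Z^{\rm col}=(X\setminus\{x^*\})\times P_{x^*}.
\]
If $(x,y)\in Z^{\rm col}$, then $y\in P_{x^*}$ with $x^*\ne x$, so $(x,y)\notin Z^{\rm row}$. The two sets are therefore disjoint.

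Let $H^{\rm row}=(x^*,P_{x^*})$, which determines $x^*$ and $Z^{\rm col}$. Given $H^{\rm row}$, the point $y^*$ is uniform on $P_{x^*}$. A fixed $y\in Y$ thus equals $y^*$ with conditional probability at most $1/k$. Given also a value $y^*\ne y$, each of the $k-1$ sets $P_{x'}$ with $x'\ne x^*$ contains $y$ with probability $(k-1)/(k^3-1)$. Hence
\begin{equation}\label{eq:row}
\Pr\big[(x^*,y)\notin Z^{\rm row}\mid H^{\rm row}\big]\le\frac1k+\frac{(k-1)^2}{k^3-1}\le\frac2k .
\end{equation}

Let $H^{\rm col}=(y^*,(P_x)_{x\in X})$, which determines $y^*$ and $Z^{\rm row}$. Given $H^{\rm col}$, the point $x^*$ is uniform on $X$. Since $y^*\in P_{x^*}$ always, every fixed $x\in X$ satisfies
\begin{equation}\label{eq:col}
\Pr\big[(x,y^*)\notin Z^{\rm col}\mid H^{\rm col}\big]=\Pr\big[x^*=x\mid H^{\rm col}\big]=\frac1k .
\end{equation}

\emph{All pairs.} For each pair $i<j$, take an independent copy of the contest, with $i$ as the row agent and $j$ as the column agent. An action of agent $i$ consists of one move in each of its $N-1$ contests, so $|A_i|\le k^{3(N-1)}$. Let $a_i^*$ consist of its starred moves. Let $W_i$ be the set of profiles at which $i$ wins all its contests. Agents $i$ and $j$ cannot both win their common contest, which proves the first claim.

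Fix $i$. Let $H_i$ consist of all the data of the contests without $i$, together with $H^{\rm row}$ or $H^{\rm col}$ for each contest of $i$, according to the role of $i$ in it. Then $H_i$ determines $a_i^*$ and $(W_j)_{j\ne i}$. The contests are independent, so \eqref{eq:row} and \eqref{eq:col} remain valid for agent $i$ conditionally on $H_i$. A union bound gives
\[
\Pr\big[(a_i^*,a_{-i})\notin W_i\mid H_i\big]\le2(N-1)/k
\]
for every $a_{-i}$. The second claim follows from the tower property.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Fix an integer $k>2(N-1)$ and a number $\eta>0$, and put $\delta=2(N-1)/k$. Take $a^*$ and $W_1,\dots,W_N$ from Lemma~\ref{lem:sets}. Fix nonrandom functions $\xi_i:A\to(0,\eta)$, and define the positive payoff functions
\[
R_i(a)=\one\{a\in W_i\}+\xi_i(a),\qquad Q_i(a)=\one\{a_i=a_i^*\}+\xi_i(a).
\]
These take finitely many values as random objects, so all the expectations below are finite sums. Since the sets $W_i$ are disjoint, every realization satisfies
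\begin{equation}\label{eq:sum}
\sum_iU_i(R;\Alg)=\sum_iR_i(\mu_R)\le1+N\eta .
\end{equation}

Let $I$ be the set of agents with $\alpha_i\beta_i<\infty$. Fix $i\in I$ and let $\nu_i=\mu_{(Q_i,R_{-i})}$. The action $a_i^*$ shows that $\underline V_i(Q_i)\ge1$. The second inequality of \eqref{eq:hyp}, applied to the game $(Q_i,R_{-i})$, gives $Q_i(\nu_i)\ge1/\beta_i$. Therefore
\[
\sum_{a_{-i}}\nu_i(a_i^*,a_{-i})\ge\frac1{\beta_i}-\eta .
\]
The game $(Q_i,R_{-i})$, and hence $\nu_i$, is a function of $G_i=(a_i^*,(W_j)_{j\ne i})$. By Lemma~\ref{lem:sets},
\[
\E\big[R_i(\nu_i)\mid G_i\big]
\ge\sum_{a_{-i}}\nu_i(a_i^*,a_{-i})\Pr\big[(a_i^*,a_{-i})\in W_i\mid G_i\big]
\ge(1-\delta)\Big(\frac1{\beta_i}-\eta\Big).
\]
By \eqref{eq:imitate} and the first inequality of \eqref{eq:hyp}, we have $U_i(R;\Alg)\ge R_i(\nu_i)/\alpha_i$. Taking expectations in \eqref{eq:sum} yields
\[
(1-\delta)\sum_{i\in I}\frac1{\alpha_i}\Big(\frac1{\beta_i}-\eta\Big)\le1+N\eta .
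\]
Letting $\eta\to0$ gives $\sum_i1/(\alpha_i\beta_i)\le1/(1-\delta)$, using only games with at most $k^{3(N-1)}$ actions per agent. Letting $k\to\infty$ proves the first assertion.

Imitating $Q$ is a deviation. So is always playing a pure maximin action, which earns at least $\underline V_i(R_i)$. Thus \eqref{eq:hyp} holds with $\alpha_i=\beta_i=c_i(\Alg)$, and the remaining assertions follow.

Finally, suppose that convergence and \eqref{eq:hyp} hold only for $R$ outside a null set. Every game used above has the form $B+\xi$, where $B$ is one of finitely many profiles of $\{0,1\}$-valued functions. For almost every choice of $\xi$, all these games avoid the null set, and the proof is unchanged.
\end{proof}

\section{Proof of Proposition~\ref{prop:chicken}}
\begin{proof}
Let $\Alg$ be $c$-rational, put $\lambda=1/c$, and fix $\eta>0$. Let $R_i=B_i+\eta$ and $Q=\one\{a_1=2\}+\eta$, where
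\[
(B_1,B_2)=\begin{pmatrix}(1,1)&(1,3)\\(3,1)&(0,0)\end{pmatrix}.
\]
In the game $(Q,R_2)$ each agent has an action that guarantees at least $1$, so both self-play values are at least $\lambda$. Let $\mu$ be any limit point of the expected empirical distributions of that self-play, and let $x$ be its mass on the first row. Then $x\le1-\lambda+\eta$ and $\lambda-\eta\le B_2(\mu)\le3x+\mu(2,1)$. It follows that
\[
B_1(\mu)=x+3\mu(2,1)\ge3(\lambda-\eta)-8x\ge11\lambda-8-11\eta .
\]
This holds for every limit point, so imitating $Q$ in the game $R$ has at least this value. Hence $U_1(R;\Alg)\ge\lambda(11\lambda-8-11\eta)$. The same argument applies to agent~2. The two values sum to at most $\max_a(R_1+R_2)(a)=4+2\eta$. Letting $\eta\to0$ gives $\lambda(11\lambda-8)\le2$, that is, $2c^2+8c\ge11$. Thus $c\ge\sqrt{38}/2-2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:implement}}
\begin{proof}
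Fix a game $R$ and an agent $i$. If $|A_i|=1$, then $i$ cannot change the play, and $\bar V_i(R_i)=\min_aR_i(a)\le U_i(R;\Alg)$. We may therefore assume $|A_i|\ge2$.

Let $\theta$ be the profile of truthful reports, and put $h=\theta_i(K_\gamma(\theta))$. For any report profile $\theta'$ we have $\theta_i(K_\gamma(\theta'))=(1-\gamma)\theta_i(K(\theta'))+\gamma\theta_i(u)$. Since $\alpha_i\ge1$, Definition~\ref{def:rule} gives
\begin{equation}\label{eq:h}
\theta_i\big(K_\gamma(\theta_i',\theta_{-i})\big)\le\alpha_ih\quad\text{for all }\theta_i'\in\Theta,
\qquad
\bar V_i(\theta_i)\le\frac{\beta_i}{1-\gamma}\,h .
\end{equation}
The rounding satisfies $R_i\le M_i\theta_i\le R_i+M_i/n$. Every $\mu\in K_\gamma(\theta)$ has $R_i(\mu)\ge\gamma M_i/|A|$, and $1/n\le\gamma^2/|A|$. Hence
\begin{equation}\label{eq:round}
M_ih\le M_i\theta_i(\mu)\le(1+\gamma)R_i(\mu)\qquad\text{for all }\mu\in K_\gamma(\theta).
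\end{equation}

\emph{The schedule.} Consider an epoch with target $\mu$ in which nobody departs. After $s$ rounds, call $s\mu(a)$ minus the number of plays of $a$ the \emph{deficit} of $a$. The quantities compared in each round sum to $1$, so the largest is positive. By induction, all deficits stay above $-1$. They sum to $0$, so their absolute values sum to at most $2|A|$.

\emph{Self-play.} Only $O(\log T)$ epochs begin by time $T$. The empirical distribution at time $T$ is therefore within $o(1)$ of a convex combination of the targets, and all targets lie in the compact convex set $K_\gamma(\theta)$. So all its limit points lie in $K_\gamma(\theta)$. If this set is a single point, play converges. In all cases, \eqref{eq:round} gives
\begin{equation}\label{eq:self}
M_ih\le(1+\gamma)\,U_i(R;\Alg).
\end{equation}
Since $\bar V_i(R_i)\le M_i\bar V_i(\theta_i)$, the bound on $\beta_i(\Alg)$ follows from \eqref{eq:h} and \eqref{eq:self}.

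\emph{Deviations.} Let agent $i$ use any algorithm $\Alg'$. Let $\tau\le\infty$ be the time of its first departure in the exploration or exploitation sub-phase. Consider the infinitely many epochs $e$ with $w_e=\theta_i$. There are three cases.

\textbf{Case 1:} $\tau\le T_{e-1}$. This event is determined before the epoch begins. In every round of the epoch, the others draw fresh actions from a minimax profile for $\theta_i$. The conditional expected payoff of $i$ per round is at most $M_i\bar V_i(\theta_i)\le M_i\beta_ih/(1-\gamma)$.

\textbf{Case 2:} $\tau>T_e$. Exploration was completed, the others reported $\theta_{-i}$, and $i$ reported some $\theta_i'$. The target of the epoch minimizes $\theta_i$ on $K_\gamma(\theta_i',\theta_{-i})$. By \eqref{eq:h}, the average payoff of $i$ in the epoch is at most $M_i\big(\alpha_ih+2|A|/(T_e-T_{e-1})\big)$.

\textbf{Case 3:} $T_{e-1}<\tau\le T_e$. These events are disjoint for different $e$, so their probabilities tend to $0$.

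Payoffs are at most $M_i$, and $T_{e-1}/T_e\to0$. Evaluating the expected average payoff at the ends of these epochs, we obtain
\[
U_i(R;\Alg',\Alg)\le M_ih\max\Big\{\alpha_i,\frac{\beta_i}{1-\gamma}\Big\}.
\]
Together with \eqref{eq:self}, this bounds $c_i(\Alg)$. If $\Alg'=\Alg[Q]$, then $\tau=\infty$ and only Case~2 occurs. The value is then at most $M_i\alpha_ih$, which bounds $\alpha_i(\Alg)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:main}}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $s_i\ge1/(\alpha_i\beta_i)$ with $\sum_is_i=1$. Choose $q_i\in[0,1]$ such that
\[
\lambda_i:=s_i+(1-s_i)q_i=\max\{s_i,1/\beta_i\}.
\]
Then $\lambda_i=\Pr[i\in S\cup\{d\}]$. Moreover, $\lambda_i\ge1/\beta_i$ and $\lambda_i/s_i\le\alpha_i$.

The dictator's feasible set contains a Nash equilibrium of $\theta$, so the dictator also receives at least its minimax value. Thus, for all $\theta$, $d$ and $S$,
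\begin{equation}\label{eq:IR}
\sigma_{d,S}(\theta)\in F_{S\cup\{d\}}(\theta).
\end{equation}
As payoffs are positive, $\theta_i(K(\theta))\ge\lambda_i\bar V_i(\theta_i)\ge\bar V_i(\theta_i)/\beta_i$. This is the second inequality of Definition~\ref{def:rule}.

For the first inequality, let $\theta'=(\theta_i',\theta_{-i})$ and define
\[
b(S)=\max\{\theta_i(\mu):\mu\in F_{S\setminus\{i\}}(\theta)\},\qquad \bar b=\E[b(S)].
\]
The variable $b(S)$ depends only on $S\setminus\{i\}$, so it is independent of the pair $(d,\one\{i\in S\})$. When $d=i$, the truthful report earns exactly $b(S)$. Hence $\theta_i(K(\theta))\ge s_i\bar b$.

By \eqref{eq:IR}, we have $\sigma_{d,S}(\theta')\in F_{S\setminus\{i\}}(\theta')=F_{S\setminus\{i\}}(\theta)$. Therefore $\theta_i(\sigma_{d,S}(\theta'))\le b(S)$ for all $d$ and $S$. Now consider the gain $\theta_i(\sigma_{d,S}(\theta'))-\theta_i(\sigma_{d,S}(\theta))$.
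\begin{itemize}
\item If $d=i$, the gain is at most $0$, since the truth already earns $b(S)$.
\item If $d\ne i$ and $i\notin S$, the gain is $0$, since $\sigma_{d,S}$ does not depend on the report of $i$.
\item If $d\ne i$ and $i\in S$, the gain is at most $b(S)$.
\end{itemize}
The last case has probability $(1-s_i)q_i=\lambda_i-s_i$. By independence,
\[
\theta_i(K(\theta'))\le\theta_i(K(\theta))+(\lambda_i-s_i)\bar b
\le\frac{\lambda_i}{s_i}\,\theta_i(K(\theta))\le\alpha_i\,\theta_i(K(\theta)).
\]
So $K$ is an $(\alpha,\beta)$-rule whose values are single points, and Lemma~\ref{lem:implement} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
If the first statement holds, Theorem~\ref{thm:lower} gives $\sum_ic_i^{-2}\le(1+\epsilon)^2$ for every $\epsilon>0$, and hence the second. The converse is Theorem~\ref{thm:upper} with $\alpha_i=\beta_i=c_i$. Taking all $c_i$ equal gives the last assertion.
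\end{proof}

\section{Proof of Theorem~\ref{thm:osc}}
\begin{proof}
For $m\ge1$, the polytope $D_m(\theta)$ contains a Nash equilibrium of $\theta$. The weights $\rho_m$ sum to $1$, so $K$ is a rule. Fix $\theta$, $i$ and $\theta'=(\theta_i',\theta_{-i})$, and put
\[
v=\bar V_i(\theta_i),\qquad g_m=\theta_i(D_m(\theta)),\qquad g_m'=\theta_i(D_m(\theta')).
\]
The minimum of a linear function is additive over Minkowski sums, so
\[
\theta_i(K(\theta))=\sum_{m=0}^r\rho_mg_m,\qquad\theta_i(K(\theta'))=\sum_{m=0}^r\rho_mg_m' .
\]
For $1\le m\le r$ we have $g_m\ge v/m\ge v/r$. Hence $\theta_i(K(\theta))\ge(1-\rho_0)v/r=v/(r+1)$, which is the second inequality of Definition~\ref{def:rule}.

We next bound each $g_m'$. In the random dictatorship, the report of $i$ affects only its own turn, and the truth earns $\max_a\theta_i(a)$ there. Thus
\[
g_0'\le g_0,\qquad g_1'\le\max_a\theta_i(a)\le Ng_0 .
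\]
For $m\ge2$, let $y$ be a profile of the other agents attaining $\bar V_i(\theta_i)$. Let $\nu$ be the distribution in which they play $y$ and agent $i$ plays a best response to $y$ for the \emph{reported} function $\theta_i'$. Then
\[
\theta_i'(\nu)\ge\bar V_i(\theta_i')\qquad\text{and}\qquad\theta_i(\nu)\le v .
\]
Let $\mu\in D_{m-1}(\theta)$ attain $g_{m-1}$, and set $\mu'=\frac{m-1}m\mu+\frac1m\nu$. The first term gives each $j\ne i$ at least $\bar V_j(\theta_j)/m$. The second term gives $\theta_i'$ at least $\bar V_i(\theta_i')/m$. As payoffs are positive, $\mu'\in D_m(\theta')$. Therefore
\[
g_m'\le\theta_i(\mu')\le g_{m-1}+\frac vm\le g_{m-1}+g_m .
\]
Combining these bounds,
\[
\theta_i(K(\theta'))\le(\rho_0+N\rho_1)g_0+\sum_{m=2}^r\rho_m(g_{m-1}+g_m).
\]
Since $\rho_1\le\frac r{r+1}r^{1-r}$ and $N\le r^{r-1}$, we have $N\rho_1\le r\rho_0$. Also $\rho_{m+1}=r\rho_m$ for $1\le m<r$. The coefficient of each $g_m$ on the right is thus at most $(r+1)\rho_m$, and $\theta_i(K(\theta'))\le(r+1)\,\theta_i(K(\theta))$.

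Lemma~\ref{lem:implement}, applied with $\epsilon/(r+1)$ in place of $\epsilon$, now gives an $(r+1+\epsilon)$-rational algorithm. The least $r$ with $r^{r-1}\ge N$ is $(1+o(1))\ln N/\ln\ln N$.
\end{proof}

\end{document}
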